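# Random Projection Algorithms for Convex Sets with No Common Point

Claude

*Autonomous unpublished manuscript*

**Abstract**— We study the random projection method for closed convex sets that need not intersect. Its iterates may then have no stationary distribution, even when the associated least-squares problem has a solution. We prove that its steps nevertheless always have a limit. For every distribution of sets in a Hilbert space with finite mean squared distance from the origin, the steps approach a stationary sequence, the *gap process*, in time-averaged mean square. This sequence does not depend on the initial point, and the $k$th iterate has size $o(\sqrt k)$. For finitely many sets, both statements hold almost surely. The gap process is zero if and only if the least-squares value is zero. Otherwise the steps, averaged set by set, converge to an exact certificate of infeasibility. The mean square results hold for the constant-stepsize stochastic gradient method on arbitrary nonnegative smooth convex losses, with no minimizer and no growth condition.

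**Index Terms**— Inconsistent feasibility, random projection, constant stepsize, gap process.

## I. Introduction

The random projection method seeks a common point of closed convex sets by repeatedly projecting on a randomly drawn set. Nedić [14] proposed using the same run to decide whether a common point exists. For finitely many sets in a Euclidean space, she showed that one exists exactly when, almost surely, the iterates converge and the residual vanishes. This describes an infeasible problem only by what the method fails to do. Our objective is to find out what it does.

The iterates form a Markov chain, so one might expect convergence in distribution. This fails already in the plane. Draw uniformly from
$$X_1=\{t_1\le-1\},\qquad X_2=\{t_1\ge1\},\qquad X_3=\{t_1+e^{-t_2}\le1\}.$$
The origin minimizes the sum of the squared distances. Yet no projection lowers $t_2$, and projecting on $X_2$ and then on $X_3$ raises it. Hence the chain has no invariant probability measure.

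Our main result, Proposition 3, is that the *steps* of the method reach a steady state whether or not the iterates do. Let $\omega_k$ be the sample drawn at time $k$, and let $r_k$ be the residual vector that determines the $k$th step. We show that there is a single function $v$ such that, from every initial point,
$$\frac1n\sum_{k=1}^n\mathsf E\|r_k-v(\omega_k,\omega_{k-1},\dots)\|^2\to0,\qquad \frac1n\,\mathsf E\|x_n\|^2\to0 .$$
The collection of sets and the dimension may both be infinite. The same result shows that the time-averaged expected loss of a constant-stepsize stochastic gradient method converges even when the infimum is not attained, as can happen in logistic regression and kernel learning.

This work is the counterpart, for random order, of a line of results on cyclic projections. For two sets, the steps converge to a gap vector even if the distance between the sets is not attained [4]. For more sets, Bauschke, Borwein and Lewis [5] posed the zero displacement conjecture, proved by Bauschke [3], and the geometry conjecture. The latter was settled by Alwadani, Bauschke, Revalski and Wang [1], who constructed the difference vectors without assuming that a cycle exists (see also [17] and the survey [6]). Those arguments work in a finite product space and rely on the period of the order. A random order has no period.

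For random order, the closest work is that of Hermer, Luke and Sturm [11], who prove convergence in distribution in Euclidean spaces assuming that an invariant measure exists. For stochastic gradient methods, such a measure is obtained in [8] under strong convexity. The convergence and rate results in [2], [10], [13], [16] assume a common point or a minimizer. We assume none of these.

The difficulty is that comparing two runs leaves a boundary term of order $\mathsf E\|x_n\|^2/n$, which is bounded but not evidently small. We remove it by playing two facts against each other. What the iterate retains from the distant past is nearly a sum of independent contributions. However, $L$ steps can move a point by only $O(\sqrt L)$, and a nondegenerate independent sum obeys no such sure bound. We use the orthogonal decomposition of Hoeffding and of Efron and Stein [9]. Upgrading a weak limit through an energy identity is an idea familiar from Kipnis and Varadhan [12].

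Section II gives the setting. Section III constructs the gap process and shows that the growth bound is optimal and that independence is needed. Section IV proves almost sure convergence for finite collections and derives the certificate. Section V lists what remains open.

**Notation.** $H$ is a separable real Hilbert space, and $\rightharpoonup$ denotes weak convergence. For a sequence $y_k$ we write $\bar y_n=\frac1n\sum_{k=1}^ny_k$. Intervals of indices, such as $[0,L)$, consist of integers.

## II. Problem, Algorithm, Assumptions

Let $\omega$ be a random element of a standard Borel space $\mathscr I$, and let $f(x,\omega)$ be jointly measurable on $H\times\mathscr I$. Put
$$F(x)=\mathsf Ef(x,\omega),\qquad F^*=\inf F,\qquad g=\nabla_xf .$$
We consider the method
$$x_k=T_{\omega_k}x_{k-1}=x_{k-1}-\alpha r_k,\qquad r_k=g(x_{k-1},\omega_k).\tag{1}$$

*Assumption 1:* Each $f(\cdot,\omega)$ is nonnegative and convex, with a 1-Lipschitz gradient. Moreover, $F(0)<\infty$.

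*Assumption 2:* The $\omega_k$, $k\in\mathbb Z$, are independent copies of $\omega$. The point $x_0$ is deterministic, and $0<\alpha<2$.

The samples with $k\le0$ serve only to describe the limit. We write $\theta=1-\alpha/2$.

For nonempty closed convex sets $X_\omega$, take $f(x,\omega)=\frac12\operatorname{dist}^2(x,X_\omega)$. Then $x-g(x,\omega)$ is the projection of $x$ on $X_\omega$, and (1) with $\alpha=1$ is the random projection method. After scaling, the assumptions cover nonnegative convex $\beta$-smooth losses with any stepsize below $2/\beta$. Through Moreau envelopes, they also cover the stochastic proximal point method for nonnegative convex functions.

We now collect the inequalities that we need, suppressing $\omega$. Nonnegativity and smoothness give
$$\varphi(x):=f(x)-\tfrac12\|g(x)\|^2\ge0,\qquad f(x)\le2f(0)+\|x\|^2 .$$
For projections, $\varphi=0$. The standard inequality [15, Theorem 2.1.5]
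$$f(y)\ge f(x)+\langle g(x),y-x\rangle+\tfrac12\|g(x)-g(y)\|^2$$
can be written as
$$\varphi(y)\ge\varphi(x)+\big\langle g(x),\,(y-g(y))-(x-g(x))\big\rangle .\tag{2}$$
Adding (2) to the same relation with $x$ and $y$ exchanged leads to
$$\|Tx-Ty\|^2\le\|x-y\|^2-2\alpha\theta\|g(x)-g(y)\|^2 .\tag{3}$$
Next, expand $\|Tx-y\|^2$, and use (2) and $2\langle g(x),g(y)\rangle\le\theta\|g(x)\|^2+\|g(y)\|^2/\theta$. This gives
$$\|Tx-y\|^2\le\|x-y\|^2-2\alpha\theta f(x)+\frac{2\alpha}\theta f(y).\tag{4}$$
Therefore every run of the method satisfies, surely,
$$\|x_n-x_0\|^2+2\alpha\theta\sum_{k=1}^nf(x_{k-1},\omega_k)\le\frac{2\alpha}\theta\sum_{k=1}^nf(x_0,\omega_k).\tag{5}$$
Bounds of this kind are standard in online learning [7]. Taking expectations, we obtain
$$\mathsf E\|x_n-x_0\|^2\le\frac{2\alpha}{\theta}\,nF(x_0),\qquad\frac1n\sum_{k=0}^{n-1}\mathsf EF(x_k)\le\frac{F(x_0)}{\theta^2}.\tag{6}$$

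Section IV also uses the following classical consequence of the martingale convergence theorem and Kronecker's lemma.

*Theorem 1:* If $d_k$ are $H$-valued martingale differences with $\sum_k\mathsf E\|d_k\|^2/k^2<\infty$, then $\bar d_n\to0$ almost surely.

## III. Existence of the Gap Process

Assumptions 1 and 2 hold throughout this section.

### A. Weak Limits

We view an iterate as a function of the past samples $w=(w_0,w_1,\dots)$, where $w_j$ was drawn $j$ steps ago. Let $\mathscr L$ be the Hilbert space of square integrable $H$-valued functions of $w$ under the product measure. Its inner product and norm are $\langle\cdot,\cdot\rangle_2$ and $\|\cdot\|_2$. For $\psi\in\mathscr L$, put
$$\psi[k]=\psi(\omega_k,\omega_{k-1},\dots),\qquad (U\psi)(w)=\psi(w_1,w_2,\dots).$$
Let $\mathsf E_\ell$ be the conditional expectation given $w_0,\dots,w_{\ell-1}$, with $\mathsf E_0=\mathsf E$. The map $U$ is an isometry, and $\mathsf E_\ell U=U\mathsf E_{\ell-1}$.

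Define $z_0=x_0$ and
$$\gamma_k=g(Uz_{k-1},w_0),\qquad z_k=Uz_{k-1}-\alpha\gamma_k,\qquad p_k=Uz_{k-1}-\gamma_k .\tag{7}$$
Then $x_k=z_k[k]$ and $r_k=\gamma_k[k]$. Call a sequence of integers $n\to\infty$ *admissible* if the following limits exist along it:
$$\bar\gamma_n\rightharpoonup v,\qquad\frac1n\sum_{k=1}^n\|\gamma_k\|_2^2\to q,\qquad\frac1n\sum_{k=1}^n\mathsf E\varphi(x_{k-1},\omega_k)\to c,\qquad\frac{\|z_n\|_2^2}{2\alpha n}\to D.\tag{8}$$
By (6), every sequence has an admissible subsequence. We have $\|v\|_2^2\le q$. Also $\mathsf Ev=0$, because $\alpha n\,\mathsf E\bar\gamma_n=x_0-\mathsf Ez_n=O(\sqrt n)$.

With any $v\in\mathscr L$ we associate
$$Z_0=0,\qquad Z_\ell=UZ_{\ell-1}-\alpha\mathsf E_\ell v,\qquad P_\ell=UZ_{\ell-1}-\mathsf E_\ell v .\tag{9}$$

*Lemma 1:* Along an admissible sequence, for every $\ell\ge1$,
$$(\mathsf E_\ell-\mathsf E)\bar z_n\rightharpoonup Z_\ell,\qquad(\mathsf E_\ell-\mathsf E)\bar p_n\rightharpoonup P_\ell .\tag{10}$$
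Moreover, for every $y\in\mathscr L$,
$$\mathsf E\varphi(y,w_0)\ge c+\langle\mathsf E_\ell v,\;y-g(y,w_0)\rangle_2+\theta q+D .\tag{11}$$

*Proof:* By (7), $\bar z_n=U\bar z_n-\alpha\bar\gamma_n+U(z_0-z_n)/n$, and the last term tends to zero by (6). Applying $\mathsf E_\ell-\mathsf E$ gives the first limit in (10) by induction on $\ell$. The second follows from $\bar p_n=\bar z_n+(\alpha-1)\bar\gamma_n$.

Expanding $\|z_k\|_2^2$ gives the energy identity
$$-\langle\gamma_k,p_k\rangle_2=\theta\|\gamma_k\|_2^2+\frac{\|z_k\|_2^2-\|z_{k-1}\|_2^2}{2\alpha}.$$
Use (2) with $x=Uz_{k-1}$, take expectations, average over $k$, and pass to the limit. This gives (11) with $v$ in place of $\mathsf E_\ell v$. In particular, (11) holds when $y$ depends only on $w_0,\dots,w_{\ell-1}$. For general $y$, freeze $w_\ell,w_{\ell+1},\dots$, apply this special case, and integrate over the frozen coordinates. ∎

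### B. Fluctuations of a Weak Limit

Fix an admissible sequence. We will show that $\|Z_L\|_2^2=o(L)$.

Choose finite $\sigma$-fields $\mathscr G_0\subset\mathscr G_1\subset\cdots$ that generate the Borel sets of $\mathscr I$, with $\mathscr G_0$ trivial. Form an orthonormal basis of $L^2(\mathscr I)$ from the constant $1$, said to have *level* $0$, and from bases of the spaces $L^2(\mathscr G_s)\ominus L^2(\mathscr G_{s-1})$, whose members have level $s$.

A *monomial* is a nonconstant finite product $\chi(w)=\prod_je_j(w_j)$ of basis functions. Its level at $j$ is the level of $e_j$, and its support is $\{j:e_j\ne1\}$. The monomials and the constant form an orthonormal basis for real functions of $w$. Let $\mathscr M(L,s)$ be the finite set of monomials with support in $[0,L)$ and all levels at most $s$.

For $\psi\in\mathscr L$, write $\hat\psi(\chi)=\mathsf E[\psi\chi]\in H$. By (10), the averages $\frac1n\sum_{k=1}^n\hat z_k(\chi)$ converge weakly to a vector $\hat Z(\chi)$, and
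$$Z_L=\sum_{\operatorname{supp}\chi\subset[0,L)}\hat Z(\chi)\,\chi .$$
By (9) and Bessel's inequality,
$$\hat Z(U^{t}\chi)-\hat Z(U^{t+1}\chi)=\alpha\,\hat v(U^{t+1}\chi)\to0\qquad(t\to\infty).\tag{12}$$

We first show that each fixed feature of the samples is eventually forgotten.

*Proposition 1:* For every monomial $\chi_0$, we have $\|\hat Z(U^t\chi_0)\|\to0$ as $t\to\infty$.

*Proof:* Let $s$ be the largest level in $\chi_0$. We claim that there is a constant $C$ such that, for all $t$ and $L$,
$$\Big\|\sum_{\chi\in\mathscr M(L,s)}\hat Z(U^t\chi)\,\chi\Big\|\le C\sqrt L\qquad\text{almost surely.}\tag{13}$$

Let $k\ge t+L$. In the composition $z_k=T_{w_0}\cdots T_{w_{k-1}}x_0$, delete the factors with indices in $[t,t+L)$, and call the result $\tilde z_k$. Put $y=T_{w_{t+L}}\cdots T_{w_{k-1}}x_0$. Both $\tilde z_k$ and $y$ are independent of the deleted samples, and $y$ has the law of $x_{k-t-L}$. By (3), and by (5) for the run that starts at $y$,
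$$\|z_k-\tilde z_k\|^2\le\frac{2\alpha}\theta\sum_{j=t}^{t+L-1}f(y,w_j).$$
Let $\mathscr B$ be the $\sigma$-field recording which atoms of $\mathscr G_s$ contain the deleted samples. Let $\pi_s$ be the least positive probability of an atom. Then
$$\mathsf E\big[\|z_k-\tilde z_k\|^2\mid\mathscr B\big]\le\frac{2\alpha L}{\theta\pi_s}\,\mathsf EF(x_{k-t-L}).$$
Since $\tilde z_k$ is independent of $\mathscr B$, the norm of
$$\mathsf E[z_k\mid\mathscr B]-\mathsf Ez_k=\sum_{\chi\in\mathscr M(L,s)}\hat z_k(U^t\chi)\,U^t\chi$$
is at most twice the square root of this bound. Average over $k\le n$; the terms with $k<t+L$ contribute $O(1/n)$. Relation (6) and weak lower semicontinuity of the norm now give (13).

Suppose that $\|\hat Z(U^t\chi_0)\|\ge\eta>0$ for infinitely many $t$, and let $u_t$ be the unit vector along $\hat Z(U^t\chi_0)$. By (13) and a diagonal argument, there is a subsequence of these $t$ along which
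$$b(\chi)=\lim_t\,\langle u_t,\hat Z(U^t\chi)\rangle$$
exists for every monomial with levels at most $s$. We have $b(\chi_0)\ge\eta$, and $b(U\chi)=b(\chi)$ by (12). The real functions
$$h_L=\sum_{\chi\in\mathscr M(L,s)}b(\chi)\chi$$
have mean zero, and $|h_L|\le C\sqrt L$ by (13).

By shift invariance of $b$, the functions $h_L$ and $U^Lh_{L'}$ are disjoint partial sums of $h_{L+L'}$. Thus $\|h_L\|_2^2$ is superadditive, and $\|h_L\|_2^2/L$ converges to its supremum $\tau^2\in(0,C^2]$. For the same reason, for each fixed $K$,
$$\Big\|h_{K\ell}-\sum_{i=0}^{K-1}U^{i\ell}h_\ell\Big\|_2^2=\|h_{K\ell}\|_2^2-K\|h_\ell\|_2^2=o(\ell).$$

Let $\xi$ be a limit in law of $h_\ell/\sqrt\ell$ along a subsequence. It is bounded and has variance $\tau^2$. The $K$ summands above are independent, so independent copies of $\xi$ satisfy
$$|\xi_1+\dots+\xi_K|\le C\sqrt K\qquad\text{almost surely.}$$
The essential supremum of the left side is $K\operatorname{ess\,sup}|\xi|\ge K\tau$. This is a contradiction for large $K$. ∎

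It remains to rule out that the fluctuations move to ever finer or ever longer monomials.

*Proposition 2:* We have $\|Z_L\|_2^2/L\to0$.

*Proof:* Put $W_n(\chi)=\frac1n\sum_{k=1}^n\|\hat z_k(\chi)\|^2$. For a finite set $B$ of indices, let $J_n(B,s)$ be the sum of $W_n(\chi)$ over the monomials whose level exceeds $s$ at some $j\in B$.

Obtain $w'$ from $w$ by redrawing each $w_j$, $j\in B$, independently from the law of $\omega$ conditioned on the atom of $\mathscr G_s$ that contains $w_j$. Parseval's identity gives
$$J_n(B,s)=\frac1{2n}\sum_{k=1}^n\mathsf E\|z_k(w)-z_k(w')\|^2 .$$
Redrawing on $B+1$ leaves $w_0$ unchanged. By (3), the $k$th term for $B+1$ is therefore at most the $(k-1)$st term for $B$. Since $z_0$ is constant,
$$J_n(B+1,s)\le J_n(B,s).\tag{14}$$
Also $J_n(\{0\},0)\le\frac{\alpha^2}n\sum_{k=1}^n\|\gamma_k\|_2^2$, because $Uz_{k-1}$ does not depend on $w_0$. Hence $J_n(B,s)\le C_0|B|$ for a constant $C_0$.

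Pass to a subsequence along which $J_n(B,s)\to J(B,s)$ for all $B$ and $s$. By convexity, weak lower semicontinuity and Fatou's lemma, every family $\mathscr S$ of monomials satisfies
$$\sum_{\chi\in\mathscr S}\|\hat Z(\chi)\|^2\le\liminf_n\sum_{\chi\in\mathscr S}W_n(\chi).\tag{15}$$
Fix $\epsilon>0$. We split the monomials that contribute to $\|Z_L\|_2^2$ into three classes.

*High levels.* The quantity $J(\{j\},s)$ is nonincreasing in both $j$ and $s$. Choose $j_0$ and $s$ at which it is within $\epsilon$ of its infimum. Let $j\ge j_0$ and $s'>s$. By (15), the monomials whose level at $j$ lies in $(s,s']$ contribute at most
$$J(\{j\},s)-J(\{j\},s')\le\epsilon .$$
Let $s'\to\infty$ and sum over $j<L$. The monomials with some level above $s$ contribute at most $\epsilon L+C_0j_0$.

*Long supports.* Put $A(L)=J([0,L),0)$, and choose $\ell$ such that $A(\ell)/\ell$ is within $\epsilon$ of its infimum. Let $L=K\ell$, and divide $[0,L)$ into $K$ consecutive blocks $B_i$ of length $\ell$. A monomial meeting $d\ge1$ blocks is counted $d-1$ times in $\sum_iJ_n(B_i,0)-J_n([0,L),0)$. By (14) and (15), the monomials meeting two or more blocks contribute at most
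$$KA(\ell)-A(K\ell)\le\epsilon L .$$

*The rest.* Every remaining monomial has the form $U^{i\ell}\chi$, with $i<K$ and $\chi$ in the finite set $\mathscr M(\ell,s)$. By Proposition 1, these contribute $o(K)$.

Thus $\limsup_K\|Z_{K\ell}\|_2^2/(K\ell)\le2\epsilon$. Since $\|Z_L\|_2$ is nondecreasing and $\epsilon$ is arbitrary, the result follows. ∎

### C. Convergence of the Steps

The next lemma compares two candidate limits. Primed objects are obtained from $v'$ by (9).

*Lemma 2:* Let $v,v'\in\mathscr L$, $q\ge\|v\|_2^2$, $q'\ge\|v'\|_2^2$, $D,D'\ge0$ and $c,c'\in\mathbb R$. Suppose that $\langle Z_L,Z'_L\rangle_2=o(L)$ and that, for all $\ell\ge1$,
$$\begin{aligned}c'&\ge c+\langle\mathsf E_\ell v,P'_\ell\rangle_2+\theta q+D,\\ c&\ge c'+\langle\mathsf E_\ell v',P_\ell\rangle_2+\theta q'+D'.\end{aligned}\tag{16}$$
Then $v=v'$, $q=q'=\|v\|_2^2$, $D=D'=0$ and $c=c'$.

*Proof:* Expanding $\langle Z_\ell,Z'_\ell\rangle_2$ by (9) gives
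$$\langle\mathsf E_\ell v,P'_\ell\rangle_2+\langle\mathsf E_\ell v',P_\ell\rangle_2=-2\theta\langle\mathsf E_\ell v,\mathsf E_\ell v'\rangle_2-\frac{\langle Z_\ell,Z'_\ell\rangle_2-\langle Z_{\ell-1},Z'_{\ell-1}\rangle_2}\alpha .$$
The average of the right side over $\ell\le L$ tends to $-2\theta\langle v,v'\rangle_2$. Adding the two relations in (16) and averaging, we get
$$\theta\Big(\|v-v'\|_2^2+(q-\|v\|_2^2)+(q'-\|v'\|_2^2)\Big)+D+D'\le0 .$$
Every term is nonnegative, so every term vanishes. With $v=v'$, the identity above shows that the averages of $\langle\mathsf E_\ell v,P_\ell\rangle_2$ tend to $-\theta q$. Averaging each relation in (16) then gives $c'\ge c$ and $c\ge c'$. ∎

*Proposition 3 (main result):* Let Assumptions 1 and 2 hold. There are a unique $v\in\mathscr L$ and a unique number $\rho$ such that, for every initial point,
$$\frac1n\sum_{k=1}^n\mathsf E\|r_k-v[k]\|^2\to0,\qquad\frac1n\,\mathsf E\|x_n\|^2\to0,\qquad\frac1n\sum_{k=0}^{n-1}\mathsf EF(x_k)\to\rho .\tag{17}$$
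Furthermore, $\mathsf Ev=0$ and $F^*\le\rho\le F^*/\theta^2$.

*Proof:* Take two initial points, possibly equal, and an admissible sequence for each. Mark the objects of the second run with primes. Apply (11) for the first run with $y=Uz'_{k-1}$, so that $y-g(y,w_0)=p'_k$, and average over $k\le n$. Since $\mathsf Ev=0$, relation (10) gives
$$\langle\mathsf E_\ell v,\bar p'_n\rangle_2=\langle\mathsf E_\ell v,(\mathsf E_\ell-\mathsf E)\bar p'_n\rangle_2\to\langle\mathsf E_\ell v,P'_\ell\rangle_2$$
along the second sequence. This proves the first relation in (16), and the other follows by symmetry. Proposition 2 gives $\langle Z_L,Z'_L\rangle_2=o(L)$, so Lemma 2 applies.

Consequently, all admissible sequences and all initial points give the same $v$ and $c$, with $q=\|v\|_2^2$ and $D=0$. The limits (8) therefore hold along the full sequence. In particular,
$$\frac1n\sum_{k=1}^n\|\gamma_k-v\|_2^2=\frac1n\sum_{k=1}^n\|\gamma_k\|_2^2-2\langle\bar\gamma_n,v\rangle_2+\|v\|_2^2\to0 .$$
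This proves (17) with $\rho=c+\frac12\|v\|_2^2$. Uniqueness is immediate from (17). Clearly $\rho\ge F^*$, and (6) gives $\rho\le F(x_0)/\theta^2$ for every $x_0$. ∎

We call the stationary ergodic sequence $\{v[k]\}$ the *gap process*. For cyclic projections, the difference vectors are the steps of any cycle that exists. The gap process has the corresponding property.

*Proposition 4:* Suppose that the chain (1) has an invariant probability measure. Then the residuals of the corresponding stationary trajectory are $v[k]$. Moreover, $\sum_k\|r_k-v[k]\|^2<\infty$ almost surely, from every initial point.

*Proof:* Let $(y_k,\omega_k)_{k\in\mathbb Z}$ be stationary with $y_k=T_{\omega_k}y_{k-1}$, and let $\tilde r_k$ be its residuals. By (3),
$$\sum_{k\ge1}\|\tilde r_k-r_k\|^2\le\frac{\|y_0-x_0\|^2}{2\alpha\theta}.$$
By (17), the averages of $\min\{1,\|\tilde r_k-v[k]\|^2\}$ therefore tend to zero in mean. These terms have a common distribution, so they vanish almost surely. ∎

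### D. Sharpness

*The growth bound cannot be improved.* Given positive $\epsilon_n\to0$, choose $n_j$ with $\sum_j(\epsilon_{n_j}+1/n_j)\le1$. Let $\omega=\sqrt{2\epsilon_{n_j}n_j}$ with probability $1/n_j$ for each $j$, and let $\omega=0$ otherwise. Then $\mathsf E\omega^2\le2$. For $X_\omega=[\omega,\infty)$, $\alpha=1$ and $x_0=0$, we have $x_n=\max_{1\le k\le n}\omega_k$. Hence $\mathsf Ex_n^2\ge2(1-e^{-1})\epsilon_nn\ge\epsilon_nn$ for every $n=n_j$.

*Nonnegativity is needed.* With the losses $f(x,\omega)=\omega x$, where $\omega=\pm1$ is a fair sign, the iterates perform a random walk.

*Independence cannot be replaced by stationarity and ergodicity.* Let $H$ have an orthonormal basis $e_{j,t}$, where $j\ge0$ and $t$ is a residue modulo $2^{j+3}$. Put $a_j=2^{j+1}-2$. For a 2-adic integer $t$ and an integer $a\in[a_j,a_{j+1}]$, define
$$u(t,a)=e_{j,t}\cos\phi+e_{j+1,t}\sin\phi,\qquad\phi=\pi(a-a_j)/2^{j+2}.$$
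Consider the affine sets
$$X_t=u(t,0)+\overline{\operatorname{span}}\{u(t-a,a):a\ge1\}.$$
The vector $u(t,a)$ involves $e_{j,t}$ only if $a<a_{j+1}$. Hence, among all the vectors $u(t-a,a)$ and $u(t-1-a,a)$ with $a\ge0$, two with different first arguments are orthogonal. In particular, $\operatorname{dist}(0,X_t)=1$.

Let $\omega_0$ have the Haar distribution and put $\omega_k=\omega_0+k$. This sequence is stationary and ergodic. With $\alpha=1$ and $x_0=0$, induction gives
$$x_n=\sum_{a=0}^{n-1}\lambda_a\,u(\omega_n-a,a),$$
where $\lambda_0=1$ and $\lambda_{a+1}=\lambda_a\cos(\pi/2^{j+2})$ for $a_j\le a<a_{j+1}$. The $\lambda_a$ decrease to $\lambda=\prod_j\cos(\pi/2^{j+2})^{2^{j+1}}>0$. Thus $\|x_n\|^2\ge\lambda^2n$, and the second limit in (17) fails.

## IV. Nonexistence of a Common Point

We now return to the finite intersection problem, with $X=\bigcap_iX_i$.

*Assumption 3:* We have $\mathscr I=\{1,\dots,m\}$, each index has probability at least $p_{\min}>0$, and $f(x,i)=\frac12\operatorname{dist}^2(x,X_i)$ for nonempty closed convex sets $X_i\subset H$.

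Here $\varphi=0$, so $c=0$ and $\rho=\frac12\|v\|_2^2$.

### A. Almost Sure Convergence

*Proposition 5:* Let Assumptions 2 and 3 hold. Then, almost surely,
$$\frac1n\sum_{k=1}^n\|r_k-v[k]\|^2\to0,\qquad\frac{\|x_n\|}{\sqrt n}\to0 .$$

*Proof:* We apply Lemma 2 to $v$ and a limit extracted from a single sample path.

Put $\delta(y)=\max_i\operatorname{dist}(y,X_i)$, so that $\delta^2\le2F/p_{\min}$. Let $z_\ell^y$ and $\gamma_\ell^y$ be the functions (7) for the initial point $y$. They depend only on the word $(w_0,\dots,w_{\ell-1})$. By (5), and since $\delta$ is 1-Lipschitz,
$$\|z_\ell^y-y\|\le\sqrt{\alpha\ell/\theta}\;\delta(y),\qquad\|\gamma_\ell^y\|\le\big(1+\sqrt{\alpha\ell/\theta}\big)\delta(y).\tag{18}$$
Also by (5), both $\|x_n\|^2$ and $\sum_{k\le n}\|r_k\|^2$ are surely $O(n)$. By (6) and summation by parts, $\sum_{k\ge1}\mathsf E\delta(x_k)^2/k^2<\infty$.

The conditional mean of $\|r_{k+1}\|$ given the past is at least $p_{\min}\delta(x_k)$. Theorem 1 therefore gives, almost surely,
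$$\limsup_n\frac1n\sum_{k<n}\delta(x_k)\le\frac1{p_{\min}}\limsup_n\frac1n\sum_{k\le n}\|r_k\|<\infty .\tag{19}$$

For a word $w$ of length $\ell$, let $I_k(w)$ be the indicator of the event $(\omega_{k+\ell},\dots,\omega_{k+1})=w$. On this event, $r_{k+\ell}=\gamma_\ell^{x_k}(w)$. Along each residue class of $k$ modulo $\ell$, the vectors $\gamma_\ell^{x_k}(w)\big(I_k(w)-\Pr\{w\}\big)$ are martingale differences, and Theorem 1 applies to them. Put
$$\Gamma_{n,\ell}=\frac1n\sum_{k<n}\gamma_\ell^{x_k}\in\mathscr L ,$$
where the points $x_k$ are treated as fixed. Then, almost surely, for every $\ell$ and every $H$-valued function $\psi$ of $w_0,\dots,w_{\ell-1}$,
$$\frac1n\sum_{k=1}^n\langle r_k,\psi[k]\rangle-\langle\Gamma_{n,\ell},\psi\rangle_2\to0 .\tag{20}$$
The shift of the summation range by $\ell$ is harmless because $\|r_k\|=O(\sqrt k)$.

Fix a sample path satisfying (19) and (20). By the ergodic theorem, we may also assume that every word has its expected frequency, and that the averages of $\|(v-\mathsf E_\ell v)[k]\|^2$ converge to their mean for every $\ell$.

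Every sequence $n\to\infty$ has a subsequence along which each $\Gamma_{n,\ell}$ converges weakly and
$$\frac1n\sum_{k\le n}\|r_k\|^2\to q',\qquad\frac{\|x_n\|^2}{2\alpha n}\to D'.$$
By (20) and the Cauchy–Schwarz inequality, the weak limits form a martingale in $\ell$ with squared norms at most $q'$. They therefore equal $\mathsf E_\ell v'$ for some $v'$ with $\|v'\|_2^2\le q'$. Since $\sum_{k\le n}r_k=O(\sqrt n)$, taking constant $\psi$ shows that $\mathsf Ev'=0$.

By (7), (9) and induction,
$$\frac1n\sum_{k<n}(z_L^{x_k}-x_k)\rightharpoonup Z'_L .$$
Thus $\|Z'_L\|_2=O(\sqrt L)$ by (18) and (19). Proposition 2 then gives $\langle Z_L,Z'_L\rangle_2=o(L)$.

We next verify (16) with $c=c'=D=0$ and $q=\|v\|_2^2$. Apply (11) with $y=Uz_{\ell-1}^{x_k}$. Since $\mathsf Ev=0$, the constant $x_k$ can be subtracted, which gives
$$0\ge\big\langle\mathsf E_\ell v,\;U(z_{\ell-1}^{x_k}-x_k)-\gamma_\ell^{x_k}\big\rangle_2+\theta q .$$
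Averaging over $k$ and passing to the limit yields the first relation in (16).

For the second, let $\psi$ depend on $w_0,\dots,w_{\ell-1}$ and satisfy $\psi(w)\in X_{w_0}$. By (2),
$$0\ge\langle r_k,\psi[k]-x_{k-1}+r_k\rangle=\langle r_k,\psi[k]\rangle+\theta\|r_k\|^2+\frac{\|x_k\|^2-\|x_{k-1}\|^2}{2\alpha}.$$
Averaging and using (20), we obtain $0\ge\langle\mathsf E_\ell v',\psi\rangle_2+\theta q'+D'$. Since the sets are closed and convex, we may take $\psi=\mathsf E_\ell\bar p_N$ for any $N$. Letting $N\to\infty$, and using (10) and $\mathsf Ev'=0$, yields the second relation in (16).

Lemma 2 gives $v'=v$, $q'=\|v\|_2^2$ and $D'=0$, whatever the subsequence. Hence $\|x_n\|^2/n\to0$, and by (20),
$$\frac1n\sum_{k=1}^n\|r_k-(\mathsf E_\ell v)[k]\|^2\to\|v-\mathsf E_\ell v\|_2^2 .$$
It follows that $\limsup_n\frac1n\sum_{k\le n}\|r_k-v[k]\|^2\le4\|v-\mathsf E_\ell v\|_2^2$. Letting $\ell\to\infty$ completes the proof. ∎

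### B. Certificate of Infeasibility

The following quantities can be recorded during a run:
$$S_n=\frac1{2n}\sum_{k=1}^n\|r_k\|^2,\qquad u_{i,n}=\frac1n\sum_{1\le k\le n,\ \omega_k=i}r_k .$$
Unlike the iterates, they converge on every problem.

*Proposition 6:* Let Assumptions 2 and 3 hold. Almost surely, $S_n\to\rho\in[F^*,F^*/\theta^2]$ and $u_{i,n}\to u_i$ in norm. The vectors $u_i$ are deterministic, do not depend on $x_0$, and satisfy
$$\sum_{i=1}^mu_i=0,\qquad\sum_{i=1}^m\sup_{y\in X_i}\langle u_i,y\rangle\le-2\theta\rho .\tag{21}$$
Moreover, the following hold almost surely.

(a) If $X\ne\emptyset$, then $\rho=0$ and the iterates are bounded.

(b) If $X=\emptyset$ and $F^*=0$, then $\rho=0$ and the iterates are unbounded.

(c) If $F^*>0$, then $\rho>0$, and (21) certifies that $X=\emptyset$.

*Proof:* Proposition 5 and the ergodic theorem give the limits, with $u_i=\mathsf E[v\,\mathbf 1_{\{w_0=i\}}]$. The bounds on $\rho$ and the relation $\sum_iu_i=\mathsf Ev=0$ come from Proposition 3. Given points $y_i\in X_i$, apply (11) with $\ell=1$ and $y(w)=y_{w_0}$. This gives $\sum_i\langle u_i,y_i\rangle\le-\theta\|v\|_2^2$, which proves (21).

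In case (a), $F^*=0$, and (4) with $y\in X$ bounds the iterates. In case (b), $S_n\to0$, so by (19) we have $\delta(x_k)\to0$ along a subsequence. If the iterates were bounded, a weak cluster point of that subsequence would lie in $X$. In case (c), a common point $y$ would give $0=\sum_i\langle u_i,y\rangle\le-2\theta\rho<0$. ∎

## V. Discussion

We have shown that the steps of the random projection method approach a unique stationary process on every convex intersection problem with a finite mean squared residual. No common point, least-squares solution or invariant measure is required. For finitely many sets, this process gives an estimate of $F^*$ within a factor of four at unit stepsize, and a certificate of infeasibility whenever $F^*>0$.

Three questions remain open. Our proof of Proposition 2 uses compactness and gives no rate, although a rate depending only on $p_{\min}$ and $\alpha$ may hold for finite collections. We have proved almost sure convergence only for finite collections, or when an invariant measure exists. Finally, when no invariant measure exists, we have not determined under what conditions the time average in (17) can be removed.
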